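# Uniform approximation by the Kaczmarz algorithm beyond the reproducing kernel space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the error estimate of Mycielski and Świerczkowski for approximation with reproducing kernels. For greedily chosen nodes, the new estimate gives a rate of uniform convergence and applies to functions outside the Hilbert space. Over the class of all kernels, both the rate and the resulting condition for convergence are best possible. For the Brownian bridge kernel and unrestricted nodes we prove a converse of their theorem, which answers four of their five problems in the negative.

## 1. Introduction and results

The main theorem of Mycielski and Świerczkowski [7] estimates the error of an approximation algorithm $\mathcal A$. It implies uniform convergence for greedy nodes, provided that the Hilbert norms of certain interpolants stay bounded. It gives no rate for the error at a prescribed step. Here we find that rate, and we determine how far the assumption of finite norm can be weakened.

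Let $H$ be a real or complex Hilbert space, $X$ a set, and $k:X\to H\setminus\{0\}$. Each $\varphi\in H$ defines a function $\varphi(x)=\langle\varphi,k(x)\rangle$. Put $h(x,y)=\langle k(y),k(x)\rangle/\|k(y)\|^2$. From a scalar function $f$ on $X$ and *nodes* $x_0,x_1,\ldots\in X$, the algorithm produces

$$(\mathcal A)\qquad f_0=0,\qquad a_n=f(x_n)-f_n(x_n),\qquad f_{n+1}(x)=f_n(x)+a_nh(x,x_n).$$

As in [7], errors are measured relative to $\|k(x)\|$. We write $\|\psi\|_k=\sup_x|\psi(x)|/\|k(x)\|$ and

$$r_n(x)=\frac{f(x)-f_n(x)}{\|k(x)\|},\qquad b_n=r_n(x_n),\qquad E_n=\|f-f_n\|_k .$$

For $0<\delta\le1$, the nodes are called *$\delta$-greedy* if $|b_n|\ge\delta E_n$ for all $n$. This is the condition used in [7].

We first show what our results give in two examples of [7], whose letters we keep. Both are derived in Section 2.

**Example (A).** Let $X=(0,1)$, with $h(x,y)=x/y$ for $x\le y$ and $h(x,y)=(1-x)/(1-y)$ for $x\ge y$. Then $H$ consists of the absolutely continuous functions vanishing at $0$ and $1$ with $\|\varphi\|^2=\int|\varphi'|^2<\infty$, and $\|k(x)\|^2=x(1-x)$.

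If $f$ is Hölder continuous on $[0,1]$ with exponent $\alpha\in(1/2,1]$ and $f(0)=f(1)=0$, then $\delta$-greedy nodes give

$$E_n=O\big(n^{-(2\alpha+\delta-2)/4}\big).$$

Thus $f_n\to f$ uniformly whenever $\alpha>1-\delta/2$. Such an $f$ may be nowhere differentiable, whereas [7] assumes $f'\in L^2$.

**Example (C).** Let $X$ be a locally compact abelian group and $\mu$ a probability measure on its dual. Let

$$h(x,y)=\int\chi(x-y)\,d\mu(\chi),\qquad f(x)=\int\chi(x)\psi(\chi)\,d\mu(\chi).$$

If $\psi\in L^{4/(2+\delta)}(\mu)$ and the nodes are $\delta$-greedy, then $f_n\to f$ uniformly. The condition in [7] is $\psi\in L^2(\mu)$. In the notation of that paper, for $\delta=1$ we replace $\int|\check f|^2/\check h_1<\infty$ by $\int|\check f|^{4/3}/\check h_1^{1/3}<\infty$.

The general inequality behind these examples is as follows.

**Theorem 1.** *Let $f$ be any scalar function on $X$, let $x\in X$, and put $Y=\{x_0,\ldots,x_{n-1},x\}$. Let $0\le m\le n$. Suppose that $\varphi\in H$, $\varepsilon\ge0$ and $\delta_i\in[0,1]$ satisfy*

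$$|f(y)-\varphi(y)|\le\varepsilon\|k(y)\|\quad(y\in Y),\qquad\quad |b_i|\ge\delta_i|r_i(y)|\quad(y\in Y,\ m\le i<n).$$

*Then, for every $T>0$,*

$$|r_n(x)|\le\Big(1+\frac1T\Big)^{1/2}\prod_{m\le i<n}\Big(1-\frac{\delta_i}{T+4(n-i)}\Big)\cdot Q^{1/2},$$

*where*

$$Q=\|\varphi\|^2-\sum_{i<m}|b_i|\big(|b_i|-2\varepsilon\big)+\big(T+4(n-m)\big)\varepsilon^2 .$$

The theorem of [7] is the case $m=n$, $\varepsilon=0$, $T\to\infty$, after minimizing over $\varphi$. To describe the other extreme, $m=0$, put

$$\sigma_n=\sum_{i<n}\frac{\delta_i}{n-i},\qquad K(f,s)=\inf_{\varphi\in H}\big(\|f-\varphi\|_k+s\|\varphi\|\big).$$

**Corollary.** *If $0<\delta_i\le1$ and $|b_i|\ge\delta_iE_i$ for $i<n$, then for every $\varphi\in H$,*

$$E_n\le\tfrac32\,e^{-\sigma_n/4}\big(\|\varphi\|^2+(4n+2)\|f-\varphi\|_k^2\big)^{1/2}.\tag{1}$$

*In particular, for $\delta$-greedy nodes,*

$$E_n\le3\,(n+1)^{1/2-\delta/4}\,K\big(f,(n+1)^{-1/2}\big),\tag{2}$$

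*and $E_n\le\frac32(n+1)^{-\delta/4}\|f\|$ if $f\in H$.*

These estimates are sharp when all kernels are allowed.

**Theorem 2.** *Let $1\ge\delta_0\ge\dots\ge\delta_{n-1}>0$. There exist a finite set $X$, unit vectors $k(x)$ in a Euclidean space $H$, a unit vector $f\in H$, and nodes with $|b_i|\ge\delta_iE_i$ for $i<n$, such that*

$$E_n\ge\tfrac16\,e^{-\sigma_n/4}.$$

*If all $\delta_i$ equal $\delta$, we can arrange that $0<E_0\le\dots\le E_n$ and*

$$E_0\le(\delta(n+1))^{-1/2},\qquad E_n\ge5^{-1/2}(n+1)^{-\delta/4}.\tag{3}$$

So for every nonincreasing sequence $(\delta_i)$, the worst error for $\|f\|\le1$ is determined within a factor of $9$. For constant $\delta$, (3) also shows that the coefficient of $\|f-\varphi\|_k$ in (1) has the correct order in $n$: take $\varphi=0$.

Functions in $H$ satisfy $K(f,s)=O(s)$. The next theorem gives the exact decay of $K$ that guarantees convergence.

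**Theorem 3.** *Let $0<\delta\le1$. Let $\omega$ be positive and nondecreasing on $(0,1]$, with $\omega(0+)=0$ and $\omega(s)/s$ nonincreasing. The following are equivalent.*

(i) *$E_n\to0$ for all $H,X,k$, all $f$ with $K(f,s)=O(\omega(s))$ as $s\to0$, and all $\delta$-greedy sequences of nodes.*

(ii) *$\omega(s)=o(s^{1-\delta/2})$ as $s\to0$.*

Some condition on the nodes is necessary for such improvements. In Example (A) this is so for each individual function.

**Theorem 4.** *In Example* (A), *let $f$ be real and continuous on $(0,1)$, and put $\|f\|=\infty$ if $f\notin H$.*

(a) *For each $x$, the supremum of $|f(x)-f_n(x)|$ over all $n$ and all choices of nodes equals $\sqrt{x(1-x)}\,\|f\|$.*

(b) *If $f\notin H$, then $(a_n)$ is unbounded for some sequence of nodes.*

(c) *If $0\ne f\in H$, there is a dense sequence of nodes which contains $1/2$, repeats each of its terms infinitely often, and has $f_n(1/2)\not\to f(1/2)$.*

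(d) *If $0\ne f\in H$ and $\varepsilon>0$, there is a sequence of nodes such that $\sup_x|f(x)-f_n(x)|\to0$ and $\sum_i a_i^2/(x_i(1-x_i))<\varepsilon$.*

Problems 1 and 2 of [7] ask whether dense nodes force uniform convergence, and whether infinitely repeated nodes force it on the set of nodes. Part (c) refutes both. Problem 3 asks whether uniform convergence forces the sum in (d) to equal $\int|f'|^2$, and (d) refutes this.

Problem 4 asks whether $a_n\to0$ for every uniform limit of linear combinations of the functions $h(\cdot,y)$. These limits are the continuous functions on $[0,1]$ vanishing at both ends. By (b), every real one outside $H$ is a counterexample.

**Remark 1.** For $f\in H$ and greedy nodes, $\mathcal A$ is the weak greedy algorithm. Its convergence in the norm of $H$ is treated in [1, 5, 8, 10]. Rates in that norm require further assumptions on $f$; see [9]. Haddock and Needell [3] study greedy steps for inconsistent finite systems, with bounds depending on the least singular value.

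The closest results known to us concern $\delta=1$ and $f\in H$. Tsipory et al. [11] bound the mean squared residual by $O(n^{-1/3})$, also for block projections. The preprint [13] of Zamani and Glineur announces the exact order $n^{-1/4}$ for the last iterate of Polyak's subgradient method. In the real case with $\delta=1$ and $f\in H$, $\mathcal A$ is an instance of that method with unit subgradients, so we claim no novelty for the exponent $1/4$ there. What we add is the sharp dependence on $(\delta_i)$, the sharp theory for $f\notin H$, and Theorem 4. No result of [13] is used.

**Remark 2.** Lemma 1 below is a standard computation in on-line learning; compare [2]. Moving the comparison point at each step, as in Lemma 2, is an idea from the last-iterate analysis of [12]. Turning a vector by many nearby projections, as in Lemma 5, is classical and is used, for example, in [6].

**Unsolved problem.** The kernels in Theorems 2 and 3 are specially constructed, and we do not claim that the exponents in (A) and (C) are optimal for those kernels. In (A), do $1$-greedy nodes give $E_n\to0$ whenever $K(f,0+)=0$?

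## 2. Derivation of (A) and (C) from the Corollary

*Proof of* (A). By (2) and the monotonicity of $K$, it suffices to show that $K(f,1/N)=O(N^{-\alpha})$. Let $L$ be the Hölder constant of $f$. Put $p=2\alpha/(2\alpha-1)$ and $y_i=\frac12(i/N)^p$ for $0\le i\le N$. Let $\varphi$ be the polygonal interpolant of $f$ at the points $y_i$ and $1-y_i$.

Since $(p-1)\alpha=p/2$, we have $(y_i-y_{i-1})^\alpha=O(N^{-\alpha}y_i^{1/2})$. Also $y_i\le2^py_{i-1}$ for $i\ge2$. Hence $|f(x)-\varphi(x)|=O(N^{-\alpha}\sqrt x)$ on $[y_1,1/2]$. On $(0,y_1]$ we have $|f(x)-\varphi(x)|\le2Lx^\alpha\le2LN^{-\alpha}\sqrt x$. By symmetry, $\|f-\varphi\|_k=O(N^{-\alpha})$.

If $\ell_1,\ldots,\ell_{2N}$ are the lengths of the subintervals, concavity gives

$$\|\varphi\|^2\le L^2\sum\ell_i^{2\alpha-1}\le L^2(2N)^{2-2\alpha}.\qquad∎$$

*Proof of* (C). Here $H=L^2(\mu)$ and $k(x)(\chi)=\overline{\chi(x)}$, so $\|k(x)\|=1$. Put $p=4/(2+\delta)\in(1,2)$ and $\varphi=\psi1_{\{|\psi|\le\lambda\}}$. As $\lambda\to\infty$, dominated convergence gives

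$$\|f-\varphi\|_k\le\int_{|\psi|>\lambda}|\psi|\,d\mu=o(\lambda^{1-p}),\qquad\|\varphi\|^2=o(\lambda^{2-p}).$$

Taking $s=\lambda^{-p/2}$ we get $K(f,s)=o(s^{2-2/p})=o(s^{1-\delta/2})$. Now apply (2). ∎

## 3. The Kaczmarz step with inexact data

Put $g(y)=k(y)/\|k(y)\|$. Then $(\mathcal A)$ reads

$$r_{i+1}(y)=r_i(y)-b_i\langle g(x_i),g(y)\rangle .$$

Let $Y$ be as in Theorem 1. We say that a pair $(\psi,\eta)\in H\times[0,\infty)$ *represents* a function $r$ if $|r(y)-\langle\psi,g(y)\rangle|\le\eta$ for all $y\in Y$. In both lemmas $i<n$.

**Lemma 1.** *If $(\psi,\eta)$ represents $r_i$ and $\psi'=\psi-b_ig(x_i)$, then $(\psi',\eta)$ represents $r_{i+1}$, and*

$$\|\psi'\|^2\le\|\psi\|^2-|b_i|^2+2|b_i|\eta .$$

*Proof.* The first assertion follows from the recursion. For the second, expand $\|\psi'\|^2$ and use $|b_i-\langle\psi,g(x_i)\rangle|\le\eta$. ∎

**Lemma 2.** *Suppose that $(\psi,\eta)$ represents $r_i$, that $|b_i|\ge\delta_i|r_i|$ on $Y$, and that $S\ge4$. Then $r_{i+1}$ is represented by a pair $(\psi',\eta')$ with*

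$$\|\psi'\|^2+(S-4)\eta'^2\le(1-\delta_i/S)^2\big(\|\psi\|^2+S\eta^2\big).$$

*Proof.* Put $q=1-\delta_i/S$, $\beta=|b_i|$ and $\eta'=q\eta+\beta/S$. Since $r_i=qr_i+(\delta_i/S)r_i$, the pair $(q\psi,\eta')$ also represents $r_i$. Lemma 1 gives a pair $(\psi',\eta')$ representing $r_{i+1}$ with

$$\|\psi'\|^2\le q^2\|\psi\|^2-\beta^2+2\beta\eta'.$$

Moreover, $Sq^2\eta^2=S(\eta'-\beta/S)^2\ge S\eta'^2-2\beta\eta'$. Together these yield

$$\|\psi'\|^2+(S-4)\eta'^2\le q^2\big(\|\psi\|^2+S\eta^2\big)-(\beta-2\eta')^2 .\qquad∎$$

## 4. Proof of Theorem 1 and the Corollary

The pair $(\varphi,\varepsilon)$ represents $r_0$. Apply Lemma 1 for $i<m$, and then Lemma 2 with $S=T+4(n-i)$ for $m\le i<n$. We obtain a pair $(\psi,\eta)$ representing $r_n$ with

$$\|\psi\|^2+T\eta^2\le Q\prod_{m\le i<n}\Big(1-\frac{\delta_i}{T+4(n-i)}\Big)^2 .$$

Since $|r_n(x)|\le\|\psi\|+\eta\le(1+1/T)^{1/2}(\|\psi\|^2+T\eta^2)^{1/2}$, Theorem 1 follows.

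For the Corollary take $m=0$ and $T=2$. We have

$$\sum_{i<n}\frac{\delta_i}{2+4(n-i)}\ge\frac{\sigma_n}4-\sum_{j\ge1}\Big(\frac1{4j}-\frac1{4j+2}\Big)=\frac{\sigma_n}4-\frac{1-\log2}2 .$$

Using $1-z\le e^{-z}$, we get (1) with the constant $\sqrt{3e/4}<3/2$. The remaining assertions follow because $\sigma_n\ge\delta\log(n+1)$ when all $\delta_i=\delta$. ∎

## 5. Proofs of Theorems 2 and 3

**Lemma 3.** *Let $d_0,\ldots,d_{n-1}\in(0,1]$. Put $\Delta_j=4d_j/(2-d_j)$, $u_n=5$ and $u_j=u_{j+1}+\Delta_j$. There are unit vectors $f,k(0),\ldots,k(n)$ in a Euclidean space such that, with $X=\{0,\ldots,n\}$ and $x_j=j$, we have $b_j=d_jE_j$ for $j<n$, $0<E_0\le\dots\le E_n$, and*

$$E_0\le(u_0-4)^{-1/2},\qquad E_n\ge5^{-1/2}\prod_{j<n}(u_j/u_{j+1})^{-d_j/4}.$$

*Proof.* Put $t_j=u_j-4$. We construct vectors with

$$\|g_{j-1}\|=1,\qquad\|p_j\|^2=1/t_j,\qquad\langle g_{j-1},p_j\rangle=-1/u_j\qquad(0\le j\le n).\tag{4}$$

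As $u_0^{-2}<t_0^{-1}$, we can choose $g_{-1}$ and $p_0$ in a plane. Let $\xi_j,\zeta_j$ $(0\le j<n)$ be orthonormal vectors orthogonal to that plane, and define

$$p_{j+1}=p_j-\alpha_j\xi_j,\qquad g_j=(1-d_j)g_{j-1}+d_jp_j+\beta_j\xi_j+\gamma_j\zeta_j,\tag{5}$$

where $\alpha_j,\beta_j>0$ are given by

$$\alpha_j^2=\frac{\Delta_j}{t_jt_{j+1}},\qquad\alpha_j\beta_j=\frac{\Delta_j}{u_ju_{j+1}}+\frac{d_j}{u_j}+\frac{d_j}{t_j}.$$

These choices carry the last two equations of (4) from $j$ to $j+1$. Since $\Delta_j\le4d_j$ and $u_{j+1}\ge t_j$, we have $\Delta_j/(u_ju_{j+1})\le d_j/t_j-d_j/u_j$. Hence $\alpha_j\beta_j\le2d_j/t_j$, and

$$\beta_j^2\le\frac{4d_j^2t_{j+1}}{\Delta_jt_j}=d_j(2-d_j)-\frac{4d_j^2}{t_j}.$$

Also $\|(1-d_j)g_{j-1}+d_jp_j\|^2\le(1-d_j)^2+d_j^2/t_j$. The sum of these two bounds is less than $1$, so some real $\gamma_j$ makes $\|g_j\|=1$. This proves (4).

Let $k(j)=g_j$ for $0\le j<n$, and $k(n)=p_n$, which is a unit vector. Put

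$$e_0=(t_0^{-1}-u_0^{-2})^{1/2},\qquad f=(p_0+g_{-1}/u_0)/e_0 .$$

Then $\|f\|=1$, $\langle f,g_{-1}\rangle=0$, $\langle f,p_0\rangle=e_0$, and $u_0^{-1/2}\le e_0\le t_0^{-1/2}$.

The residual vector $\rho_j=f-\sum_{i<j}b_ig_i$ is orthogonal to $g_{j-1}$ and to all $\xi_l,\zeta_l$ with $l\ge j$. Put $e_j=\langle\rho_j,p_j\rangle$. By (4) and (5),

$$b_j=d_je_j,\qquad e_{j+1}=e_j+b_j/u_{j+1}.\tag{6}$$

In particular, the $e_j$ are positive and increasing. We claim that $E_j=e_j$.

For $l\ge j$ we have $\langle\rho_j,p_l\rangle=e_j$. Thus $r_j(n)=e_j$, and induction on $l$ in (5) gives $0\le r_j(l)\le e_j$ for $j\le l<n$.

Now let $l<j$. For $l<i<n$ we have $\langle p_i,g_l\rangle=-1/u_{l+1}$, so induction on $i$ in (5) gives

$$-1/u_{l+1}\le\langle g_i,g_l\rangle\le\Pi_i,\qquad\text{where }\ \Pi_i=\prod_{l<s\le i}(1-d_s).$$

Since $r_{l+1}(l)=0$, we have $r_j(l)=-\sum_{l<i<j}b_i\langle g_i,g_l\rangle$. Therefore

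$$r_j(l)\le\sum_{l<i<j}\frac{b_i}{u_{i+1}}\le e_j,\qquad-r_j(l)\le e_j\sum_{l<i<j}d_i\Pi_i\le e_j\sum_{l<i<j}(\Pi_{i-1}-\Pi_i)\le e_j .$$

This proves the claim. Finally, (6) and Bernoulli's inequality give

$$\frac{e_{j+1}}{e_j}=1+\frac{2-d_j}4\cdot\frac{\Delta_j}{u_{j+1}}\ge\Big(\frac{u_j}{u_{j+1}}\Big)^{1/2-d_j/4}.$$

Multiply these inequalities and use $e_0\ge u_0^{-1/2}$. ∎

*Proof of Theorem 2.* If all $\delta_i=\delta$, take $d_j=\delta$. Then $u_0\le5(n+1)$ and $u_0-4\ge1+2\delta n$, which gives (3).

In general put $c_m=\delta_{n-m}$ and $D_m=\max_{m\le l\le n}c_l\,m/l$ for $1\le m\le n$. Then $c_m\le D_m\le1$, and $D_m/m$ is nonincreasing. Since $c_m$ is nondecreasing and $D_m=\max(c_m,\frac m{m+1}D_{m+1})$ for $m<n$, the sequence $D_m$ is nondecreasing. Furthermore $D_m\le c_m+m\sum_{l>m}(c_l-c_{l-1})/l$, whence

$$\sum_m D_m/m\le\sigma_n+1 .$$

Apply Lemma 3 with $d_{n-m}=D_m$, and write $U_m=u_{n-m}$. Then $U_0=5$ and $2D_m\le U_m-U_{m-1}\le4$. As $D_i\ge iD_m/m$ for $i\le m$, we get $U_m\ge5+(m+1)D_m$, and so $U_{m-1}\ge mD_m$.

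Thus $L_m=\log(5(m+1)/U_m)$ satisfies $L_m\ge0$ and $L_{m-1}\le\log(5/D_m)$. Summation by parts, with $D_0=0$, gives

$$\begin{aligned}\sum_mD_m\log\frac{U_m}{U_{m-1}}&=\sum_mD_m\log\frac{m+1}m+\sum_mL_{m-1}(D_m-D_{m-1})-D_nL_n\\&\le\sigma_n+1+\int_0^1\log\frac5s\,ds=\sigma_n+2+\log5 .\end{aligned}$$

Hence $E_n\ge5^{-3/4}e^{-1/2}e^{-\sigma_n/4}\ge\frac16e^{-\sigma_n/4}$. ∎

*Proof of Theorem 3.* By (2), (ii) implies (i). Suppose that (ii) fails. Since $\omega$ is monotone, there are $c>0$ and integers $1\le n_1<n_2<\cdots$ such that $s_j=(n_j+1)^{-1/2}$ satisfies $\omega(s_j)\ge cs_j^{1-\delta/2}$. The numbers $R_j=\omega(s_j)/s_j$ tend to infinity, so we may assume $R_{j+1}\ge2R_j$.

Take the example (3) with $n=n_j$ and multiply its function by $R_j$. Call the result $(H_j,X_j,f^{(j)})$. Then $\|f^{(j)}\|=R_j$ and $\|f^{(j)}\|_k\le\delta^{-1/2}\omega(s_j)$. Its error after $n_j$ steps is at least $5^{-1/2}R_js_j^{\delta/2}\ge c/\sqrt5$. Continue its list of nodes indefinitely by points of largest error.

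Let $H=\bigoplus H_j$, let $X$ be the disjoint union of the blocks $X_j$, and let $f=f^{(j)}$ on $X_j$. For $s_{j+1}\le s<s_j$, the vector $\varphi=\sum_{i\le j}f^{(i)}$ shows that

$$K(f,s)\le\delta^{-1/2}\omega(s_{j+1})+2sR_j\le(\delta^{-1/2}+2)\,\omega(s).$$

At each step choose a block of largest current error and use the next node on its list. Such a block exists, because the errors of the untouched blocks are positive and tend to $0$. A step affects only its own block, and the resulting sequence is $\delta$-greedy.

Suppose that some block $j$ is used fewer than $n_j$ times. Its error then stays at least some $\eta>0$, so only the finitely many blocks of initial error at least $\eta$ are ever used. One of them is used infinitely often, always with $|b_i|\ge\delta\eta$. But Lemma 1, applied with exact data, shows that $\sum|b_i|^2$ is finite within each block. This is a contradiction.

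So every block $j$ is used at least $n_j$ times, and $\limsup E_n\ge c/\sqrt5$. Thus (i) fails. ∎

## 6. Proof of Theorem 4

All functions in this section are real. Substitute $t=x/(1-x)$ and $F(t)=(1+t)f(x)$, and define $F_n$ likewise. Then $\mathcal A$ becomes the same algorithm on $(0,\infty)$ with $h(t,s)=\min(t/s,1)$.

The substitution sends $k(y)$ to $\min(t,s)/(1+s)$, where $s=y/(1-y)$. The derivatives of these functions span a dense subspace of $L^2(0,\infty)$ and have the same inner products as the $k(y)$. Hence $f\in H$ if and only if $F(t)=\int_0^tu$ for some $u\in L^2(0,\infty)$, and then $\|u\|=\|f\|$.

Let $P[v]$ be the orthogonal projection onto $v^\perp$, and write $P[S]=P[1_S]$ for a set $S$. A step at the node $t$ applies $P_t=P[(0,t]]$ to the derivative of the error.

We shall use Halperin's theorem [4]: the powers of a finite product of orthogonal projections converge strongly to the projection onto the intersection of their ranges.

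**Lemma 4.** *Let $0\le c<p\le q$ and $G=(c,q]$. Let $S$ be a set of finite positive measure disjoint from $G$. If a semigroup of operators is closed in the weak operator topology and contains $P[G\cup S]$ and all $P[(c,t]]$ with $p\le t\le q$, then it contains $P[(c,p]]\,P[S]$.*

*Proof.* The semigroup contains $P[G]P[S]=\lim_N(P[G]P[G\cup S])^N$. Put $\tau=(q-p)/N$, $t_i=p+i\tau$ and $B=P[(c,t_N]]\cdots P[(c,t_0]]$.

Apply the factors of $B$ in turn to a function $w$. Just before the factor with index $i\ge1$ acts, the current function has integral $0$ over $(c,t_{i-1}]$ and equals $w$ on $(t_{i-1},t_i]$. That factor therefore lowers the squared norm by

$$\frac1{t_i-c}\Big(\int_{t_{i-1}}^{t_i}w\Big)^2\le\frac\tau{p-c}\int_{t_{i-1}}^{t_i}w^2 .$$

Thus $0\le P[(c,p]]-B^*B\le\frac\tau{p-c}I$. Since $P[G]B=B$ and $P[S]$ commutes with $B$, the semigroup contains $B^*P[G]P[S]B=B^*B\,P[S]$. Let $N\to\infty$. ∎

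**Lemma 5.** *Let $0\le\lambda<\Lambda\le\infty$ and $\varepsilon>0$, and let $u,v\in L^2(\lambda,\Lambda)$ have equal norms. Then $\|Bu-v\|<\varepsilon$ for some finite product $B$ of projections $P_t$ with $t\in[\lambda,\Lambda]\cap(0,\infty)$.*

*Proof.* The products are contractions. By scaling and approximation we may therefore assume that $0<\lambda<\Lambda<\infty$, and that $u,v$ are unit vectors vanishing on a common subinterval $J$ of $(\lambda,\Lambda)$.

Let $W$ be the weak operator closure of the products. It is a compact set of contractions, closed under adjoints. It is closed under multiplication because multiplication is separately continuous. Let $V$ consist of the restrictions to $L^2(\lambda,\Lambda)$ of those members of $W$ which commute with the projection onto that subspace. Then $V$ has the same properties.

*Indicators.* Apply Lemma 4 to $W$ with $c=0$, $p=\lambda$ and $S=(q,q']\subset(\lambda,\Lambda]$. It gives $P_\lambda P[S]\in W$, so $P[S]\in V$ for every such interval.

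This extends by induction to finite unions of intervals. Indeed, if $G=(c,q]$ is the gap between two consecutive components of $S$, then $G\cup S$ has fewer components. Lemma 4 gives $P[(c,p]]P[S]\in V$, and $P[(c,p]]\to I$ strongly as $p\downarrow c$.

*Nonnegative functions.* Let $0\le\theta\le1$ on $(\lambda,\Lambda)$, with $\theta\neq0$. Divide $(\lambda,\Lambda]$ into $N$ equal intervals. In each take a subinterval whose length is the integral of $\theta$ over that interval, and call their union $S_N$.

Then $|S_N|=\int\theta$ and $1_{S_N}\to\theta$ weakly. So $V$ contains the operator $w\mapsto w-\langle w,\theta\rangle\theta/\int\theta$. Its powers converge to $P[\theta]$, because $0<\|\theta\|^2\le\int\theta$. By scaling and truncation, $P[\theta]\in V$ for every nonzero $\theta\ge0$ in $L^2(\lambda,\Lambda)$.

*Quarter turns.* Let $\theta,\theta'\ge0$ be orthonormal, and put $\theta_j=\theta'\cos\frac{j\pi}{2N}+\theta\sin\frac{j\pi}{2N}$. The product $P[\theta_N]\cdots P[\theta_0]$ fixes every vector of $\{\theta,\theta'\}^\perp$ and sends $\theta$ to $-\theta'\cos^N\frac\pi{2N}$. In the limit we get a member of $V$ which fixes the same vectors and sends $\theta$ to $-\theta'$.

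*Conclusion.* Choose orthonormal $\eta,\eta'\ge0$ supported in $J$, and write $u=u^+-u^-$. One quarter turn (none if $u^+=0$) takes $u$ to $-w$, where $w=\|u^+\|\eta+u^-$ is a nonnegative unit vector orthogonal to $\eta'$. A second takes $-w$ to $\eta'$.

So $Au=\eta'$ for some $A\in V$, and likewise $A'v=\eta'$ for some $A'\in V$. Then $A'^*A\in V$ and $\langle A'^*Au,v\rangle=1$. Hence $\|Bu-v\|^2\le2-2\langle Bu,v\rangle$ is arbitrarily small for suitable products $B$. ∎

*Proof of* (a). Let $t_*$ correspond to $x$. If $f\in H$, the upper bound holds because the $P_t$ are contractions. Lemma 5 with $v=\|f\|t_*^{-1/2}1_{(0,t_*]}$ gives the lower bound.

Say that a function has *property* $(M)$ if its error at $t_*$ is at most $M$ in modulus for every finite sequence of nodes. It remains to show that $f\in H$ if $F$ is continuous and has this property.

Appending a node $t\le t_*$ subtracts the error at $t$ from the error at $t_*$. So the error at every $t\le t_*$ is always at most $2M$ in modulus. Since $h$ is invariant under dilations, $t\mapsto F(st)$ has property $(2M)$ for $0<s\le1$.

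For fixed nodes, the error at $t_*$ is a fixed finite linear combination of values of the function. Hence the $C^1$ function

$$\Phi_\tau(t)=\frac1\tau\int_{1-\tau}^1F(st)\,ds\qquad(0<\tau<1)$$

also has property $(2M)$.

Fix $0<\lambda<t_*<\Lambda<\infty$ and run $\mathcal A$ on $\Phi_\tau$, starting with the node $\lambda$. On $[\lambda,\Lambda]$ the error is then $\int_0^tu$, where $u=\Phi_\tau'1_{(\lambda,\Lambda)}$. Further steps at nodes in $[\lambda,\Lambda]$ use only these values. Lemma 5, with $v$ a multiple of $1_{(\lambda,t_*]}$, gives $\|u\|\sqrt{t_*-\lambda}\le2M$. Letting $\lambda\to0$ and $\Lambda\to\infty$, we get $\|\Phi_\tau'\|\le2M/\sqrt{t_*}$.

As $\tau\to0$ we have $\Phi_\tau\to F$ pointwise. By weak compactness, $F$ is locally absolutely continuous and $\|F'\|\le2M/\sqrt{t_*}$. In particular $F(0+)$ exists.

The same bound holds for the derivative of $F(t)-F(\lambda)\min(t/\lambda,1)$, which is the error after one step and so has property $(M)$. This function vanishes at $\lambda$, so $|F(0+)|\le2M\sqrt{\lambda/t_*}$ for every $\lambda>0$. Thus $F(0+)=0$ and $f\in H$. ∎

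*Proof of* (b). Every error $f-f_n$ is continuous and lies outside $H$. By (a), any finite sequence of nodes can be extended so that the error at $1/2$ exceeds a given number in modulus. Append the node $1/2$, and repeat with numbers tending to infinity. ∎

In the last two proofs the nodes are chosen in finite nonempty stages, and $u$ denotes the current value of $(F-F_n)'$.

*Proof of* (c). Take $\varepsilon_j>0$ with $\sum\varepsilon_j\le\|f\|/4$. At stage $j$, let $Y_j$ consist of $t=1$, the first $j$ positive rationals in a fixed enumeration, and all nodes used so far. Choose $v$ supported to the right of $Y_j$ with $\|v\|=\|u\|$.

By Lemma 5, bring $u$ within $\varepsilon_j$ of $v$. Then use every node of $Y_j$. These steps fix $v$, so $u$ stays within $\varepsilon_j$ of it. Finally, bring $u$ within $\varepsilon_j$ of $\|u\|1_{(0,1]}$.

The stage lowers $\|u\|$ by at most $2\varepsilon_j$. At its end,

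$$2(f-f_n)(1/2)=\int_0^1u\ge\|f\|-2\sum_{i\le j}\varepsilon_i\ge\|f\|/2 .$$

The nodes are dense, and each is used infinitely often. ∎

*Proof of* (d). Take $\varepsilon_j>0$ with $6\|f\|\sum\varepsilon_j<\varepsilon$. Choose $c_0>c_1>\cdots\to0$ so that initially $\|u1_{(c_0,\infty)}\|\le\varepsilon_0$. Suppose that $\|u1_{(c_j,\infty)}\|\le\varepsilon_j$ at the start of stage $j$.

Choose $v$ supported in $(0,c_{j+1}]$ with $\int v=0$ and $\|v\|=\|u1_{(0,c_j]}\|$. Nodes in $(0,c_j]$ leave the part of $u$ beyond $c_j$ unchanged. By Lemma 5, such nodes can achieve $\|u-v\|\le2\varepsilon_j$.

Nodes in $[c_{j+1},\infty)$ fix $v$, and so preserve this inequality. By Halperin's theorem, cycling through a finite set $Z$ of such nodes brings $u$ arbitrarily near its projection onto $\{1_{(0,t]}:t\in Z\}^\perp$. As $Z$ increases to a dense subset of $[c_{j+1},\infty)$, these projections converge in norm to a function vanishing on $(c_{j+1},\infty)$. So we can end the stage with $\|u1_{(c_{j+1},\infty)}\|\le\varepsilon_{j+1}$.

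Throughout stage $j$ we have $\|u1_{(c_j,\infty)}\|\le2\varepsilon_j$, and hence

$$|f(x)-f_n(x)|=\frac1{1+t}\Big|\int_0^tu\Big|\le\sqrt{c_j}\,\|f\|+\varepsilon_j .$$

Thus $f_n\to f$ uniformly. Stage $j$ lowers $\|u\|$ by at most $3\varepsilon_j$. By the Pythagorean theorem,

$$\sum_i\frac{a_i^2}{x_i(1-x_i)}=\|f\|^2-\lim_n\|f-f_n\|^2\le6\|f\|\sum_j\varepsilon_j<\varepsilon .\qquad∎$$
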